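# Accelerated Pairwise Exchange for Linearly Coupled Resource Allocation with Selfish, Nonsatiated Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linearly coupled resource allocation on a connected network, where two neighbors trade at a time and no trade may raise the cost of either. The costs are smooth and convex, the initial level set is bounded, and no agent's gradient vanishes on that set. We give a randomized method whose expected Pareto gap after $n$ iterations is $O(\log^2 n/n^2)$. This improves the $O(1/n)$ rate of Yu and Wang's coordinate descent method. For strongly convex costs the rate is linear, with dependence $\sqrt\kappa\log\kappa$ on the condition number. The constants are polynomial in the number of agents and in two ratios that measure nonsatiation. With at least three agents and three resources, no sequence of such trades beats $1/n^2$ in the worst case. Without the gradient condition, every method can fail to converge.

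## 1. Introduction and Motivation

In many networked systems, agents with private cost functions share a fixed stock of resources, such as bandwidth quotas on several servers. Yu and Wang [1] asked how to improve such an allocation while the system is in use. In their model two neighbors act at a time, and neither accepts a trade that raises its own cost. They proposed a randomized coordinate descent (RCD) method, a multiobjective version of the scheme in [2]. Their main theorem bounds its expected gap to Pareto optimality by $O(1/n)$ for smooth convex costs.

In ordinary convex optimization, momentum improves $1/n$ to $1/n^2$. Here there are three obstacles:

1. A momentum step moves many agents at once and may harm some of them.
2. Even a known better allocation must be reached through bilateral trades, each acceptable on its own.
3. The model has no money, so a decrease in total cost does not make a trade acceptable.

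Voluntary exchange has a long history in economics, including work on its stability [3], on pairwise versus Pareto optimality [4, 5], and on its complexity [6]. Flåm [7] proves convergence of bilateral barter with transferable utility, and Cassese and Pin [8] treat continuous trade on networks. In optimization, accelerated coordinate methods [9] and accelerated multiobjective methods [10], including monotone versions [11], move all blocks of the iterate. Among recent multiobjective block methods, [12] does not take common descent steps, and [13] adds steps in all variables because monotone block steps can stall. We know of no accelerated rate under the rules of [1].

This paper obtains such a rate. We use the hypotheses of [1] together with *nonsatiation*: no agent's gradient vanishes on the initial level set. Some added hypothesis is necessary, since the convex and strongly convex theorems of [1] are false as stated (Example 1). Our accelerated pairwise exchange (APE) method has the following features.

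- Every iteration involves two neighbors, preserves feasibility, and raises no agent's cost.
- The expected gap is $O(\log^2 n/n^2)$. Under strong convexity it decays geometrically on a time scale of order $\sqrt\kappa\log\kappa$ (Theorems 1–3).
- Function values and gradients suffice, at a polylogarithmic cost per iteration (Theorem 4).
- For a fixed number $M\ge3$ of agents and at least three resources, the convex rate is optimal up to the logarithms. RCD and exact pairwise optimization cannot beat $1/n$ in the worst case (Theorem 5).

Unlike RCD, the method schedules its own edges and needs bounds on the problem constants. Its guarantees depend polynomially on $M$ and on two nonsatiation ratios.

APE first plans a reallocation by Nesterov's method [15], measuring costs by a local form of Luenberger's benefit function [14]. It then carries out the plan by trades that pass far beyond the pair's optimum and leave each partner only slightly better off. Such reflections come from over-relaxation in Monte Carlo simulation [16]. Their rates follow the flux balance used in event-chain, zig-zag and coordinate samplers [17–19]. In those samplers the balance preserves a density. Here the plan makes the density decay, which forces the process to make progress.

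Section 2 states the problem and Section 3 the algorithm. Section 4 proves the rates, Section 5 gives the lower bounds, and Section 6 concludes. Norms are Euclidean, $\preceq$ is the componentwise order, and $c_\pm=\max\{\pm c,0\}$.

## 2. Problem Formulation

Agent $i\in\{1,\dots,M\}$ holds $x_i\in\mathbb R^k$ and has cost $f_i(x_i)$. The problem is

$$\min F(X)=(f_1(x_1),\dots,f_M(x_M)),\qquad X\in\mathcal C=\Big\{X:\sum_i x_i=0\Big\}.$$

Put $h(X)=\sum_i f_i(x_i)$ and $\mathcal L(X)=\{Y\in\mathcal C:F(Y)\preceq F(X)\}$. Write $\mathcal L=\mathcal L(X^0)$ for the initial level set. We use the gap of [1],

$$v^\dagger(X)=\max_{Y\in\mathcal L(X)}\{h(X)-h(Y)\},$$

which vanishes exactly at Pareto optimal points. If $X^+\in\mathcal L(X)$, then $\mathcal L(X^+)\subseteq\mathcal L(X)$, so

$$0\le v^\dagger(X^+)\le v^\dagger(X)-[h(X)-h(X^+)].\tag{1}$$

An *iteration* activates one edge $(i,j)$ of the network. The two agents exchange messages and replace $(x_i,x_j)$ by $(x_i+d,x_j-d)$. The iteration is *admissible* if neither cost increases. Iterations with $d=0$ are allowed and are counted. RCD samples the edge with probability $p_{i,j}$ and takes the $d$ that minimizes

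$$\max\{\langle\nabla f_i(x_i),d\rangle,\,-\langle\nabla f_j(x_j),d\rangle\}+\tfrac L2\|d\|^2.\tag{2}$$

## 3. Accelerated Pairwise Exchange Method

### 3.1. Assumptions and Direct Trades

The following assumptions hold throughout.

*Assumption 1.* Each $f_i$ is convex with $L$-Lipschitz gradient. We let $\sigma\in[0,L]$ be a common modulus of strong convexity, with $\sigma=0$ allowed.

*Assumption 2.* The network is connected, $M\ge2$, and $\mathcal L$ has diameter at most $R>0$.

*Assumption 3.* For all $X\in\mathcal L$ and all $i$, we have $0<\gamma\le\|\nabla f_i(x_i)\|\le G$.

The first two are the hypotheses of [1, Theorem 2]. By compactness, the third only says that no gradient vanishes on $\mathcal L$. It holds, for instance, if every agent has a strictly positive marginal value for some resource. It cannot simply be dropped.

*Example 1.* On the path $1$–$2$–$3$, take $k=1$, $f_i(x)=x^2/2$ and $X^0=(1,0,-1)$. Every nonzero trade harms agent 2, so $v^\dagger(X^n)=1$ for every admissible method. This contradicts Theorems 2 and 3 of [1]. The proof of Lemma 4 there infers, from the vanishing of all pairwise steps, that the gradients are nonnegative multiples of one vector. That inference fails here.

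Set

$$\ell=L/\gamma,\qquad \chi=G/\gamma,\qquad \beta=1+\ell R,\qquad u_i=\nabla f_i(x_i)/\|\nabla f_i(x_i)\|.$$

The *direct trade* between $i$ and $j$ is $d=-(u_i-u_j)/(2\ell)$.

**Lemma 1.** *Let $X\in\mathcal L$.*

*(a) The direct trade lowers each of the two costs by at least $\frac{\gamma}{8\ell}\|u_i-u_j\|^2$.*

*(b) For every $c\in\mathbb R^k$, $v^\dagger(X)\le GR(\sum_i\|u_i-c\|^2)^{1/2}$. Moreover, $v^\dagger(X)\le\sqrt{2M}\,\chi LR^2$.*

*(c) If $v^\dagger(X)\ge\varepsilon>0$, some $Y\in\mathcal L(X)$ has $h(X)-h(Y)\ge\varepsilon$ and $\|Y-X\|\le\min\{R,\sqrt{2\varepsilon/\sigma}\}$.*

*Proof.* (a) Both linear terms in (2) are at most $-\frac{\gamma}{4\ell}\|u_i-u_j\|^2$, and the quadratic term equals $\frac{\gamma}{8\ell}\|u_i-u_j\|^2$.

(b) For $Y\in\mathcal L(X)$, convexity gives $0\le f_i(x_i)-f_i(y_i)\le G\langle u_i,x_i-y_i\rangle$. Sum over $i$, use $\sum_i(x_i-y_i)=0$, and apply the Cauchy–Schwarz inequality. Next, a direct trade between $i$ and $1$ stays in $\mathcal L$, whether or not they are adjacent. Hence $\|u_i-u_1\|\le\sqrt2\,\ell R$, and we take $c=u_1$.

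(c) Let $Y^*$ minimize $h$ on the convex set $\mathcal L(X)$, and put $v=v^\dagger(X)$. Then $\frac\sigma2\|Y^*-X\|^2\le v$. Take $Y=X+(\varepsilon/v)(Y^*-X)$. □

*Remark 1.* Lemma 1 repairs the $O(1/n)$ theorem of [1]. Let $\mu_2>0$ be the spectral gap of the Laplacian with weights $p_{i,j}$. The direct trade is a competitor in (2). So part (a), and part (b) with $c$ the mean of the $u_i$, show that an RCD step lowers $h$ in expectation by at least $\mu_2v^\dagger(X)^2/(4\chi^2LR^2)$. By (1) and the recursion used in [1], RCD satisfies $\mathbb E\,v^\dagger(X^n)\le4\chi^2LR^2/(\mu_2n)$.

### 3.2. Compensation Functions

Fix a spanning tree with $m=M-1$ oriented edges and maximum degree $\Delta$. Its incidence matrix $A$ has $A_{ie}=1$ and $A_{je}=-1$ for $e=(i,j)$.

The method runs in stages $\tau=0,1,\dots$, each made of phases. Stage $\tau$ uses the parameters

$$\varepsilon=\varepsilon_\tau=2^{-\tau}LR^2,\qquad r=\min\{R,\sqrt{2\varepsilon/\sigma}\},\qquad \kappa_\tau=\frac{Lr^2}{\varepsilon}=\min\Big\{2^\tau,\frac{2L}\sigma\Big\},$$

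$$\theta=\frac1{80\Delta\sqrt M\beta},\qquad \rho=\frac{\theta\sqrt M r}2,\qquad \lambda=M^2+2\theta M\chi\kappa_\tau,\qquad \delta=\frac{\ell\rho^2}\lambda,\qquad\vartheta=\sqrt{\ell\delta}.$$

Here $\rho$ limits the planned flow on an edge, and $\gamma\delta$ is the scale of the gain sought in a phase. Substitution gives

$$\Delta\ell\rho\le\frac1{160},\quad \delta\le\frac{\theta\varepsilon}{8G},\quad \delta\le\frac{\rho}{160\lambda},\quad \vartheta\le\frac1{160M},\quad \rho\vartheta=\delta\sqrt\lambda.\tag{3}$$

A tree edge $(i,j)$ *passes the test* if $\|u_i-u_j\|\le\vartheta$ at the current allocation. Suppose a phase starts at $X\in\mathcal L$ and all tree edges pass. Then $\|u_i-u_1\|\le1/4$ for every $i$. The bundle $a=-u_1$ is therefore desirable to all agents, and serves as local money. For the duration of the phase, fix $a$ and

$$\phi_i(y)=\frac{f_i(x_i+y)-f_i(x_i)}{\|\nabla f_i(x_i)\|}.$$

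This function is convex with $\ell$-Lipschitz gradient, and $\langle u_i,u_1\rangle\ge31/32$. So on the ball $\mathcal B=\{\|y\|\le1/(4\ell)\}$,

$$\|\nabla\phi_i\|\le\tfrac54,\qquad q_i:=-\langle\nabla\phi_i,a\rangle\in[\tfrac23,\tfrac54].\tag{4}$$

Let $\Pi(g)=-g/\langle g,a\rangle$, a map invariant under scaling. For vectors of norm at most $5/4$ whose inner product with $-a$ is at least $1/2$, the quotient rule gives

$$\|\Pi(g)-\Pi(g')\|\le(2+5)\|g-g'\|=7\|g-g'\|.\tag{5}$$

By (4), this applies to the gradients on $\mathcal B$ and to their normalizations.

For $\|y\|,|b|<1/(32\ell)$, define

$$t_i(y,b)=\min\{t:\phi_i(y+ta)\le-b\}.$$

This is the payment with which agent $i$, on receiving $y$, gains exactly $b$.

**Lemma 2.** *The function $t_i$ is convex and continuously differentiable. The point $\tilde x=y+t_i(y,b)a$ satisfies $\phi_i(\tilde x)=-b$ and $\|\tilde x\|<1/(7\ell)$. Furthermore,*

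$$p_i:=\nabla_yt_i=\Pi(\nabla\phi_i(\tilde x)),\qquad\|p_i\|\le2,\qquad\partial_bt_i=1/q_i(\tilde x)\in[\tfrac45,\tfrac32].$$

*The map $\nabla_yt_i(\cdot,0)$ is $21\ell$-Lipschitz, and $t_i(y,0)\le\frac45\phi_i(y)$ whenever $\phi_i(y)\le0$.*

*Proof.* We have $|\phi_i(y)+b|<9/(128\ell)$. By (4), the equation $\phi_i(y+ta)=-b$ has a root with $|t|<27/(256\ell)$, which gives the bound on $\tilde x$. The slope in $t$ is negative at this root, so convexity makes it the minimum in the definition.

The function $t_i$ is convex because it minimizes $t$ over a convex set of triples $(y,b,t)$. The implicit function theorem gives its derivatives. Since $\tilde x$ is $3$-Lipschitz in $y$, (5) gives the Lipschitz bound. Finally, the mean value theorem gives $t_i(y,0)=\phi_i(y)/q$ for some $q\in[\frac23,\frac54]$. □

### 3.3. The APE Algorithm

A *plan* is a flow in $\mathcal W=\{w=(w_e):w_e\in\mathbb R^k,\ \|w_e\|\le\rho\}$. The total payment it requires is

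$$\Psi(w)=\sum_it_i((Aw)_i,0).$$

Given a plan, we record progress by $s\in\mathbb R_+^m$. With $\eta=\delta/(4m)$, set

$$y_i(s)=\sum_eA_{ie}(1-\exp(-s_e))w_e,\qquad b_i(s)=\eta\sum_{e\ni i}s_e,$$

$$\tilde x_i(s)=y_i(s)+t_i(y_i(s),b_i(s))\,a,\qquad H(s)=\sum_it_i(y_i(s),b_i(s)).$$

These definitions give

$$\phi_i(\tilde x_i(s))=-b_i(s),\qquad\sum_i\tilde x_i(s)=H(s)\,a.\tag{6}$$

So increasing $s_e$ benefits both endpoints of $e$, and the move conserves resources if it preserves $H$. For $e=(i,j)$,

$$\partial_eH(s)=\exp(-s_e)\langle p_i-p_j,w_e\rangle+\eta(1/q_i+1/q_j).\tag{7}$$

Let $\mathbf 1_e$ be the $e$-th unit vector.

**Lemma 3.** *Let $s\in[0,m]^m$, and put $\psi(\omega)=\partial_eH(s+\omega\mathbf 1_e)$ for $0\le\omega\le1+3\rho/\eta$.*

*(a) On this segment $\|\partial_e\tilde x_i\|\le4\rho$ and $|\psi|\le5\rho$, and $\psi$ is $7\rho$-Lipschitz.*

*(b) The function $\exp(\omega)(\psi(\omega)-\frac85\eta)$ is nondecreasing.*

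*(c) If $\psi(0)<0$, exactly one $\omega\in(0,3\rho/\eta)$ satisfies $H(s+\omega\mathbf 1_e)=H(s)$. The resulting reflection $\mathcal R_es=s+\omega\mathbf 1_e$ is injective and continuously differentiable. It has $\partial_eH(\mathcal R_es)>0$, and its Jacobian determinant is $\partial_eH(s)/\partial_eH(\mathcal R_es)$.*

*Proof.* On the segment, $\|y_i\|\le\Delta\rho$ and $b_i\le\Delta\delta/4+3\rho+\eta\le4\Delta\rho$. By (3), Lemma 2 applies.

(a) We have $\|\partial_e\tilde x_i\|\le\rho+2\rho+\frac32\eta\le4\rho$. By (3)–(5), $p_i$ and $1/q_i$ are then $1$-Lipschitz in $\omega$. Now use (7).

(b) Put $z=1-\exp(-s_e-\omega)$. Then $y_i$ is affine in $z$ and $b_i$ is convex in $z$. The function $t_i(y,b)-\frac45b$ is convex, and nondecreasing in $b$. Hence $H-\frac85\eta\omega$ is convex in $z$, which is (b). Since $\omega$ is strictly convex in $z$, so is $H$.

(c) Lemma 2 gives $H(s+\omega\mathbf 1_e)-H(s)\ge-4\rho+\frac85\eta\omega$, which is positive at $\omega=3\rho/\eta$. Strict convexity in $z$ now gives existence, uniqueness, injectivity and the sign of the derivative. Implicit differentiation of $H(\mathcal R_es)=H(s)$ gives the rest. □

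The remaining parameters are

$$K=9\delta\sqrt\lambda,\qquad\zeta=\frac1{256m^2\lambda},\qquad J=\lceil13m\sqrt\lambda\rceil,\qquad N=\lceil36m^2\sqrt\lambda\log(3/\zeta)\rceil.$$

> **Algorithm 1 (APE).** For $\tau=0,1,\dots$, repeat the following phase until Step 2 closes the stage.
>
> **Step 1 (test).** Test all tree edges. If one fails, make the direct trade on it and end the phase. Otherwise broadcast $a$.
>
> **Step 2 (plan).** Starting from $0$, apply Nesterov's method [15] to $\Psi$ on $\mathcal W$ with $J$ gradient evaluations, obtaining $w$. If $\Psi(w)>-4\delta$, close the stage.
>
> **Step 3 (trade).** Draw $\xi$ uniformly from $[0,\zeta]^m$ and set $s=\xi$. Repeat $N$ times: draw a tree edge $e=(i,j)$ uniformly, and with probability $(\partial_eH(s))_-/K$ do the following.
>
> - Agent $i$ receives $d=\tilde x_i(\mathcal R_es)-\tilde x_i(s)$ from agent $j$. Set $s\leftarrow\mathcal R_es$.
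> - Test the tree edges at $i$ and $j$. If one fails, make the direct trade on it and end the phase.
> - If $s_e>m$, end the phase.

Lemma 5 below shows that the probability in Step 3 is at most one.

All computations are local. The $e$-block of $\nabla\Psi$ is $p_i-p_j$, and projection onto $\mathcal W$ separates over the edges. Thus a planning step, a broadcast, or a sum over the agents takes $O(m)$ iterations. A draw in Step 3, with its tests, takes $O(\Delta)$ iterations. A phase therefore takes

$$O(\Delta M^2\sqrt\lambda\log\lambda)\tag{8}$$

iterations. Until Section 4.5, the scalar equations defining $t_i$ and $\mathcal R_e$ are solved exactly.

## 4. Convergence Rate Analysis

### 4.1. Progress in One Phase

We use the following result [15, Theorem 2]. Let a convex function have $L'$-Lipschitz gradient on a compact convex set $\mathcal W\ni0$. Nesterov's method uses projections onto $\mathcal W$ and gradients at points of $\mathcal W$. After $J$ gradient evaluations, its error is at most $2L'\max_{w\in\mathcal W}\|w\|^2/J^2$.

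**Lemma 4.** *If Step 2 closes the stage at $X$, then $v^\dagger(X)<\varepsilon$.*

*Proof.* Suppose $v^\dagger(X)\ge\varepsilon$, and take $Y$ from Lemma 1(c). Let $w^*$ be the tree flow with $Aw^*=\theta(Y-X)$. Up to sign, $w^*_e$ is the sum of $\theta(y_i-x_i)$ over either side of $e$. Hence

$$\|w_e^*\|\le\frac\theta2\sum_i\|y_i-x_i\|\le\rho,$$

so $w^*\in\mathcal W$. By convexity,

$$\phi_i((Aw^*)_i)\le-\theta[f_i(x_i)-f_i(y_i)]/G\le0.$$

Lemma 2 and (3) give $\Psi(w^*)\le-\frac45\theta\varepsilon/G\le-6\delta$.

Since $\|A\|^2\le2\Delta$, we may take $L'=42\Delta\ell$. The planning error is then at most $84m^2\ell\rho^2/J^2\le\delta/2$. Thus $\Psi(w)\le-5\delta$, and the stage is not closed. □

**Lemma 5.** *A reflection of length $\omega$ lowers both endpoint costs by at least $\gamma\eta\omega/2$. While the phase has not ended, $H(s)\ge-\delta/2$ and $|\partial_eH(s)|\le K$ for all $e$.*

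*Proof.* Reflections preserve $H$. By (6), agent $j$ therefore receives $\tilde x_j(\mathcal R_es)-\tilde x_j(s)$. So each agent $i$ holds $x_i+\tilde x_i(s)-o_i$, where $o_i=\tilde x_i(\xi)$. As $\tilde x_i(0)=0$, Lemma 3(a) gives

$$\ell\|o_i\|\le4\ell\rho m\zeta=\frac\eta{16\rho}.$$

As $H(0)=0$, convexity of the $t_i$ at the origin, the initial test and (5) give

$$H(s)=H(\xi)\ge-7m\zeta\rho\vartheta\ge-\delta/4.$$

From here on we use only the weaker bounds

$$\ell\|o_i\|\le\frac\eta{8\rho},\qquad H(s)\ge-\frac\delta2.\tag{9}$$

Let an endpoint's vector $\tilde x_i$ move from $\tilde x$ to $\tilde x'$. By (6), Lipschitz continuity of $\nabla\phi_i$, and Lemma 3(a),

$$\phi_i(\tilde x'-o_i)-\phi_i(\tilde x-o_i)\le-\eta\omega+\ell\|o_i\|\cdot4\rho\omega\le-\eta\omega/2.$$

This proves the first claim. In particular, the allocation stays in $\mathcal L$.

While the phase continues, every tree edge passes the test. Both $\tilde x_i$ and $\tilde x_i-o_i$ lie in $\mathcal B$. So (5) gives $\|p_i-p_j\|\le7\vartheta+7\ell(\|o_i\|+\|o_j\|)$ on each tree edge. By (3), (7) and (9), we obtain $|\partial_eH|\le7\delta\sqrt\lambda+5\eta\le K$. □

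The next lemma is the source of the acceleration. Define

$$\Omega=\Big\{s\in\mathbb R^m_+:\ \sum_es_e\le m,\ H(s)\ge-\delta/2,\ \max_e|\partial_eH(s)|\le K\Big\}.$$

**Lemma 6.** *If $\Psi(w)\le-3\delta$, the probability that Step 3 performs all $N$ draws with $s\in\Omega$ throughout is at most $1/2$.*

*Proof.* Note that $\sum_e\partial_ey_i(s)=(Aw)_i-y_i(s)$. By Lemma 2, for $s\in\Omega$,

$$\begin{aligned}\sum_e\partial_eH(s)&\le\sum_i\langle p_i,(Aw)_i-y_i(s)\rangle+3m\eta\\&\le\sum_it_i((Aw)_i,b_i(s))-H(s)+3m\eta\\&\le\Psi(w)+\tfrac32\sum_ib_i(s)-H(s)+3m\eta\le-\delta.\end{aligned}\tag{10}$$

The last step uses $\sum_ib_i\le\delta/2$ and $3m\eta=3\delta/4$.

Let $\pi_l(E)$ be the probability that $l$ draws have been performed, with $s\in\Omega$ throughout, and that now $s\in E$. The measure $\pi_0$ has density at most $\zeta^{-m}$. Suppose $\pi_l$ has density at most $\varphi$, and let $E\subseteq\Omega$ be a Borel set. Ending the phase can only remove mass, so

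$$\pi_{l+1}(E)\le\varphi\int_E\Big(1-\sum_e\frac{(\partial_eH)_-}{mK}\Big)ds+\varphi\sum_e\int_{\Omega\cap\mathcal R_e^{-1}E}\frac{(\partial_eH)_-}{mK}\,ds.\tag{11}$$

Change variables by Lemma 3(c). The $e$-th integral in the last sum is at most $\int_E(\partial_eH)_+/(mK)\,ds$. Therefore

$$\pi_{l+1}(E)\le\varphi\int_E\Big(1+\frac{\sum_e\partial_eH}{mK}\Big)ds\le\varphi\Big(1-\frac\delta{mK}\Big)\operatorname{vol}(E).$$

We have $\operatorname{vol}(\Omega)\le m^m/m!\le3^m$. Even with the weaker factor $1-\delta/(2mK)$ per draw, we obtain

$$\pi_N(\Omega)\le(3/\zeta)^m\exp\Big(-\frac N{18m\sqrt\lambda}\Big)\le(\zeta/3)^m\le\frac12.\qquad\square$$

Call a phase *successful* if it closes the stage or lowers $h$ by at least $\gamma\delta/5$.

**Lemma 7.** *Every iteration of APE is admissible. Given the past, each phase is successful with probability at least $1/2$.*

*Proof.* Admissibility follows from Lemmas 1(a) and 5. A failed test yields a decrease of at least $\gamma\vartheta^2/(4\ell)=\gamma\delta/4$. If Step 3 reaches $\sum_es_e>m$, Lemma 5 yields a decrease of at least $\gamma\eta m(1-\zeta)>0.24\gamma\delta$. In any other run of Step 3, all $N$ draws are performed and $s$ stays in $\Omega$, by Lemma 5 and because $s$ never decreases. Lemma 6 bounds the probability of this event. □

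We now count iterations. Below, $C$, $C_0$ and $S$ denote numbers at least $1$ that are bounded by fixed polynomials in $M$, $\chi$ and $\beta$. They do not depend on $k$, $\sigma$ or $n$.

By Lemmas 1(b) and 4, the gap during stage $\tau$ is at most $2\sqrt M\chi\varepsilon_\tau$. Since $\lambda\le2M^2\chi\kappa_\tau$,

$$\frac{\varepsilon}{\gamma\delta}=(160\Delta\beta)^2\frac\lambda{\kappa_\tau}\le2(160\Delta\beta)^2M^2\chi.\tag{12}$$

By (1), each stage therefore has at most $S$ successful phases. By (8), a phase of stage $\tau$ takes at most $C_0\sqrt{\kappa_\tau}\log(2\kappa_\tau)$ iterations.

Let $c_\tau$ be any nondecreasing upper bound on this last quantity. Put $B_\tau=S\sum_{l\le\tau}c_l$, and let $T_\tau$ be the iteration at which stage $\tau$ closes.

**Lemma 8.** *For $z\ge0$, $\mathbb P(T_\tau>3B_\tau+4c_\tau z)\le\exp(-z)$.*

*Proof.* Split each stage into at most $S$ blocks, each ending with a successful phase. Given the past, the number of phases in a block is dominated by a variable $Z$ with $\mathbb P(Z=l)=2^{-l}$ for $l\ge1$. For $0\le x\le1/4$,

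$$\mathbb E\exp(xZ)=\frac{\exp x}{2-\exp x}\le\exp(3x).$$

Successive conditioning gives $\mathbb E\exp(T_\tau/(4c_\tau))\le\exp(3B_\tau/(4c_\tau))$. Apply Markov's inequality. □

### 4.2. Convergence Rate: Convex Case

**Theorem 1.** *Under Assumptions 1–3, APE makes only admissible iterations, and for all $n\ge1$,*

$$\mathbb E\,v^\dagger(X^n)\le C\,\frac{LR^2\log^2(n+1)}{n^2}.$$

*Almost surely, every cluster point of $(X^n)$ is Pareto optimal.*

*Proof.* Take $c_\tau=C_0(\tau+1)2^{\tau/2}$, so that $B_\tau\le4Sc_\tau$. If $n<16Sc_0$, the bound follows from Lemma 1(b). Otherwise, let $\tau$ be the largest index with $16Sc_\tau\le n$.

For $0\le l\le\tau$, Lemma 8 gives $\mathbb P(T_{\tau-l}>n)\le\exp(-2^{l/2})$. Distinguishing the stage in progress at time $n$, we get

$$\mathbb E\,v^\dagger(X^n)\le\varepsilon_\tau+2\sqrt M\chi\,\varepsilon_\tau\sum_{l\ge0}2^l\exp(-2^{l/2})=O(\sqrt M\chi\,\varepsilon_\tau).$$

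We have $\tau\le2\log_2n$ and, by maximality, $n<16Sc_{\tau+1}$. Hence $2^{-\tau}=O(S^2C_0^2\log^2(n+1)/n^2)$, which proves the bound.

Almost surely every stage closes, so $v^\dagger(X^n)\to0$. A cluster point lies in every $\mathcal L(X^n)$, so its gap is zero by (1). □

*Remark 2.* Let $\sigma=0$. Once $2\theta M\chi\kappa_\tau\ge M^2$, the bounds (8) and (12), with starting gap $2\varepsilon_\tau$, show that the expected length of a stage is

$$O\big(\Delta^{3/2}M^{11/4}\chi^{3/2}\beta^{1/2}\sqrt{LR^2/\varepsilon_\tau}\,\log\lambda\big).$$

For comparison, under uniform sampling the factor $1/\mu_2$ in Remark 1 has order $M^3$ on a cycle and $M$ on a complete network. With many agents and modest accuracy, the RCD bound can be the smaller one.

### 4.3. Convergence Rate: Strongly Convex Case

**Theorem 2.** *Under Assumptions 1–3 with $\sigma>0$, put $\kappa=2L/\sigma$. Then APE satisfies*

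$$\mathbb E\,v^\dagger(X^n)\le CLR^2\exp\Big(-\frac n{C\sqrt\kappa\log\kappa}\Big).$$

*Proof.* Take $c_\tau=c=C_0\sqrt\kappa\log(2\kappa)$, so that $B_\tau=Sc(\tau+1)$. If $n<7Sc$, use Lemma 1(b). Otherwise, let $\tau+1=\lfloor n/(7Sc)\rfloor$. Lemma 8 gives $\mathbb P(T_\tau>n)\le\exp(-\tau-1)$. Hence

$$\mathbb E\,v^\dagger(X^n)\le\varepsilon_\tau+v^\dagger(X^0)\exp(-\tau-1)=O(\sqrt M\chi LR^22^{-\tau}).\qquad\square$$

### 4.4. Convergence Rate in Probability

**Theorem 3.** *Under Assumptions 1–3, let $0<\varepsilon\le LR^2$ and $0<\alpha<1$. With probability at least $1-\alpha$, APE has $v^\dagger(X^n)\le\varepsilon$ for all*

$$n\ge C\sqrt{\frac{LR^2}\varepsilon}\,\log\frac{2LR^2}\varepsilon\,\log\frac2\alpha.$$

*If $\sigma>0$, the same holds for all $n\ge C\sqrt\kappa\,\log\kappa\,\log\frac{2LR^2}{\varepsilon\alpha}$.*

*Proof.* Apply Lemma 8 with $\tau=\lceil\log_2(LR^2/\varepsilon)\rceil$, $z=\log(1/\alpha)$, and the two choices of $c_\tau$ above. Then use Lemma 4 and (1). □

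### 4.5. Implementation with Values and Gradients

**Theorem 4.** *Theorems 1–3 also hold for a variant of APE that accesses the $f_i$ only through values and gradients. Each of its iterations uses $O(\log^2P)$ evaluations, where $P=M\rho/\delta$.*

For a fixed problem, $\log P=O(\tau+1)$. The expected number of evaluations needed to reach gap $\varepsilon$ is therefore $O(\varepsilon^{-1/2}\log^3(1/\varepsilon))$.

*Proof.* By (3), $P\ge160M\lambda$. Thus $N\le P^{O(1)}$ and $\eta\ge\rho/(4P)$. Put $\nu=P^{-c}$ for a sufficiently large absolute constant $c$. All implied constants below are absolute.

*Evaluation.* By (4), every value of $t_i$ that we need lies in $[-8\Delta\rho,8\Delta\rho]$. Bisection finds it to within $\rho\nu^3$ using $O(\log P)$ evaluations. This gives $p_i$ to within $O(\nu^3)$, and it gives $\partial_eH$ and changes of $H$ along $e$ to within $O(\rho\nu^3)$. The tests and direct trades remain exact.

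*Planning.* If each gradient error $g$ satisfies $|\langle g,w-w'\rangle|\le\epsilon$ on $\mathcal W$, the error bound of Nesterov's method increases by at most $3\epsilon$ [20, Theorem 2.2]. Here $\epsilon=O(m\rho\nu^3)\le\delta/6$, and $\Psi(w)$ is computed to within $\delta$. So Lemma 4 persists, and Step 3 starts only if $\Psi(w)\le-3\delta$.

*Reflection.* Let $\hat\psi$ be the computed value of $\psi(0)=\partial_eH(s)$. Its error is at most $\eta/4$. Trade with probability $(\hat\psi+3\eta/4)_-/K$. This lies between $(\psi(0)_--\eta)/K$ and $\psi(0)_-/K$, and it is positive only if $\psi(0)<-\eta/2$.

In that case, Lemma 3(a) shows that $\psi<0$ on $[0,\omega_0]$, where $\omega_0=\eta/(14\rho)$, and that $H$ drops by at least $\eta^2/(56\rho)$ there. Let $\omega^*$ be the zero of $\psi$, and let $\bar\omega$ be the exact reflection length. Since $|\psi|\le5\rho$, we have $\bar\omega-\omega^*\gtrsim P^{-2}$. Lemma 3(b) then gives

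$$\psi(\omega)\ge\tfrac85\eta\,(1-\exp(\omega^*-\omega))\gtrsim\rho P^{-3}\qquad\text{for }\omega\ge\bar\omega-\nu.$$

Consequently, on $[\omega_0,3\rho/\eta]$, the computed sign of $H(s+\omega\mathbf 1_e)-H(s)$ is correct whenever $|\omega-\bar\omega|\ge\nu^2/2$. Bisection thus locates $\bar\omega$ to within $\nu^2$ in $O(\log P)$ steps. Add an independent uniform perturbation from $[-\nu,\nu]$, move $s_e$ by the result, and trade the computed change of $\tilde x_i$.

*Admissibility.* Define $o_i$ so that agent $i$ holds $x_i+\tilde x_i(s)-o_i$. Each trade changes $H$ and these offsets by $O(\rho\nu)$. The accumulated change $O(N\rho\nu)$ fits within the margins left in (9). Each trade has length at least $\omega_0/2$, so the error $O(\rho\nu)$ is at most a tenth of its guaranteed gain $\eta\omega/2$. Lemma 5 therefore holds with nine tenths of the gain, which suffices in Lemma 7.

*Density.* In (11), the factor for staying in place increases by at most $m\eta/(mK)=\delta/(4mK)$. The landing coordinate has density at most $1/(2\nu)$, supported within $\nu+\nu^2$ of the exact reflection. By the same change of variables and Lemma 3(a), the density arriving at $s'$ through $e$ is at most

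$$\frac{\varphi}{mK}(1+\nu)\big[(\partial_eH(s'))_++14\rho\nu\big]\le\frac\varphi{mK}\big[(\partial_eH(s'))_++O(\rho\nu)\big].$$

With (10), the density bound contracts by the factor $1-\delta/(2mK)$ per draw. The proof of Lemma 6 allows this factor, and the remaining arguments are unchanged. □

## 5. Worst-Case Examples

The following lower bounds do not restrict information or computation. They apply even to a planner who knows every cost function.

**Theorem 5.** *Let $M\ge3$, $k\ge3$, $0<\sigma\le L$ and $R>0$, and take any connected network. There is a problem with $\sigma$-strongly convex quadratic costs that satisfies Assumptions 1–3 with $\chi=\beta=3$ and has $v^\dagger(X^0)\le\sigma R^2/8$. For this problem, $v^\dagger(X^n)\ge\sigma R^2/32$ in each of the following cases.*

*(a) The iterations are admissible and $n\le\frac18\sqrt{L/\sigma}$.*

*(b) Each nonzero trade is an RCD step or an admissible trade to a Pareto optimum of the pair, and $n\le L/(48\sigma)$.*

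*Proof.* Write $x_i=(y_i,t_i)\in\mathbb R^{k-1}\times\mathbb R$. Let $c_1,c_2,c_3$ be unit vectors in $\mathbb R^{k-1}$ with sum zero, and let $c_i=0$ for $i>3$. Set

$$Q_i=LI-(L-\sigma)c_ic_i^T,\qquad f_i(y,t)=\tfrac12y^TQ_iy+\tfrac\sigma2t^2-LRt,\qquad x_i^0=\Big(\frac{Rc_i}{2\sqrt3},0\Big).$$

The linear terms cancel on $\mathcal C$. Hence $\frac\sigma2\|X\|^2\le h(X)\le h(X^0)=\sigma R^2/8$ on $\mathcal L$. This bounds the initial gap, and it bounds the diameter of $\mathcal L$ by $R$. The quadratic part of $f_i$ has gradient norm at most $\sqrt{2Lh(X^0)}\le LR/2$ on $\mathcal L$. So we may take $\gamma=LR/2$ and $G=3LR/2$.

Let $Y=(y_1,\dots,y_M)$, so that $\|Y^0\|=R/2$. Setting $Y=0$ and keeping every $t_i$ is feasible and harms nobody. Thus $v^\dagger(X)\ge\frac\sigma2\|Y\|^2$, and it suffices to prove $\|Y^n-Y^0\|\le R/4$. For $i\ne j$, the smallest eigenvalue of $Q_i+Q_j$ is at least $L/2$. Let $d_y$ denote the $y$-part of a trade.

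(a) Apply the triangle inequality in the norm $(\sum_iy_i^TQ_iy_i)^{1/2}$ to two consecutive allocations. It gives

$$\tfrac L2\|d_y\|^2\le d_y^T(Q_i+Q_j)d_y\le8h(X^0)=\sigma R^2.$$

Each trade therefore moves $Y$ by at most $2R\sqrt{\sigma/L}$, which proves (a).

(b) The function (2) is $L$-strongly convex and vanishes at $0$. So an RCD step lowers $h$ by at least $L\|d\|^2$.

At a Pareto optimum of the pair, the two unit gradients agree, by Lemma 1(a). Expand both costs at that point, divide each by its gradient norm, and add. The linear terms cancel. As both decreases are nonnegative, $h$ has fallen by at least

$$\frac\gamma{2G}\,d_y^T(Q_i+Q_j)d_y\ge\frac L{12}\|d_y\|^2.$$

In either case, summing over the trades gives $\sum\|d_y\|^2\le12h(X^0)/L$. The Cauchy–Schwarz inequality then yields $\|Y^n-Y^0\|\le R\sqrt{3n\sigma/L}\le R/4$. □

For a given $n\ge1$, the choice $\sigma=L/(64n^2)$ shows that every admissible method has worst-case gap at least

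$$\frac{LR^2}{2048\,n^2}.$$

Since $\chi$ and $\beta$ are constant on these problems, Theorem 1 is optimal up to the factor $\log^2n$ for each fixed $M\ge3$ and $k\ge3$. The choice $\sigma=L/(48n)$ gives the lower bound $LR^2/(1536\,n)$ for RCD and for exact pairwise optimization. Part (a) also shows that order $\sqrt\kappa$ trades can be needed to reduce the gap by a constant factor.

## 6. Discussion and Concluding Remarks

For smooth convex costs with a bounded, nonsatiated level set, selfish bilateral exchange admits acceleration. For a fixed number of agents, with at least three agents and three resources, the best worst-case rate is $n^{-2}$ up to logarithms. Theorem 5(b) shows what must change in RCD: pairs cannot always stop at or before their own optimum.

We have not shown that the logarithmic factors are necessary, and we have not optimized the dependence on $M$, $\chi$ and $\beta$. The method also relies on a common schedule and on known problem constants. It would be useful to remove these requirements, and to determine the best rates when only the intermediaries in the network are nonsatiated.
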